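# Identification of Persistent Sparse Anomalies in Unknown Stationary Gaussian Noise: The Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anomaly monitor must learn its thresholds from clean data, and it cannot refresh them on a stream that is under attack. We determine what this costs. Each of $p$ streams carries its own unknown, centered, stationary Gaussian noise. After $n$ clean observations, at most $p^{1-\beta}$ streams receive positive mean shifts, bounded only from below, during $m$ monitoring steps. For fixed $\beta\in(0,1)$, $n\ge\log p$ and $\log m=o(\log p)$, the minimax signal-to-noise ratio for exact online identification is
$$\sqrt{\log p}\,\exp\Big\{(1+o(1))\sqrt{(1-\beta)(2\gamma-1+e^{-2\gamma})\log p}+O(1)\Big\},\qquad \cosh\gamma=1+\frac{2m}{n}.$$
Thus the usual order $\sqrt{\log p}$ is attainable exactly when $n\gtrsim m\log p$. The lower bound holds for every procedure. The upper bound rests on a finite-sample inequality for studentized thresholds that needs no decay of correlations. Both come from one extremal problem for Toeplitz determinants.

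## I. Introduction

A network telescope yields one time series per port, and its operator wants to know which ports are being scanned at each moment. Kartsioukas et al. [1] remove common trends and compare each residual with a multiple of its own estimated standard deviation. A guard suspends the variance update while the residual is large. During a large anomaly, therefore, the threshold depends on increasingly old data.

Two results support this design in [1]. The variance estimate is consistent for a fixed Gaussian noise with square-summable correlations. And when the variance is *known*, thresholding identifies $p^{1-\beta}$ anomalies of size $\sqrt{2r\log p}$ whenever $r$ exceeds the optimal boundary $g(\beta)=(1+\sqrt{1-\beta})^2$. It is natural to hope that learned thresholds reach the same boundary, at least up to a constant, without a model for the temporal dependence. We show how far this holds.

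We work with unknown, centered, stationary Gaussian noise in each stream, a clean warm-up of length $n\ge\log p$, and $m=p^{o(1)}$ monitoring steps. **The contributions are:**

1. a false-alarm bound for a frozen variance estimate, valid for all such noises;
2. an online identification algorithm and a lower bound with the same exponent for every ratio $m/n$, when amplitudes are bounded only from below; and
3. an example in which every fixed amplitude boundary fails once $m\log p/n$ is a large enough constant, although all amplitudes are $O(\sqrt{\log p})$ standard deviations.

For white noise with unknown variances, $n\gg\log p$ suffices however long the anomalies last in this range. Unknown dependence multiplies the required warm-up by the duration.

## II. Related Work

Exact support recovery with a known noise level is well understood. Butucea et al. [2] treat independent Gaussian noise, and Gao and Stoev [3] establish the boundary $g(\beta)$ for thresholding under dependence. Hall and Jin [4] and Ke et al. [5] use a known correlation structure in sparse detection and selection. Delaigle et al. [6] study the effect of estimating variances from independent samples. Bakirov and Székely [7] bound the tail of Student's statistic uniformly over independent Gaussians with unequal variances. Our false-alarm bound is of the same kind, with arbitrary stationary dependence and a gap between training and testing.

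A second line of work concerns prediction. Müller and Watson [8] are closest in setting. They build prediction sets for long-run averages with a horizon proportional to the sample size, at a fixed confidence level and over a parametric family of low-frequency spectra. Espinasse et al. [9] bound the one-step prediction error under an unknown short-range covariance. He and Yang [10] give calibration rates for multi-step conformal prediction. Our problem needs error probabilities polynomially small in $p$, uniformly over all spectra. We know of no earlier determination of the rate or the constant in this regime.

Several of our tools have precedents. Chen and Price [11] extrapolate sparse Fourier sums by iterating a linear recurrence, and Zhang [12] obtains optimal extrapolation bounds for such sums. We also iterate a recurrence, but control it by a determinant instead of a number of frequencies. Selecting a filter by its residual follows Harchaoui et al. [13]. Our extremal problem is a constrained energy problem of the type studied by Dragnev and Saff [14]. The facts about Toeplitz determinants are classical [15].

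## III. Methodology

### A. Problem Formulation

We use the signal-plus-noise model of [1, Sec. III-D],
$$x_t(i)=u_t(i)+\epsilon_t(i),\qquad i\in[p],\quad 1-n\le t\le m .$$
Our lower bounds carry over to the factor model of [1], since the factors may vanish. The upper bound assumes that the background has been removed.

Fix $\beta\in(0,1)$, and put $s=\lfloor p^{1-\beta}\rfloor$, $\ell=\log s$ and $S_t=\{i:u_t(i)\ne0\}$. A configuration belongs to the class $\mathcal C(a)$ if it satisfies three conditions.

- **Noise.** Each $\{\epsilon_t(i)\}_{t\in\mathbb Z}$ is centered, stationary and Gaussian, with variance $\sigma_i^2>0$. Its covariances are unknown and may depend on $i$ and $p$. Dependence between streams is arbitrary.
- **Sparsity.** The $u_t$ are deterministic, $u_t=0$ for $t\le0$, and $|S_1\cup\dots\cup S_m|\le s$.
- **Amplitude.** $u_t(i)\ge a\sigma_i$ for all $i\in S_t$.

An online procedure computes $\widehat S_t$ from the data up to time $t$. It may be randomized and may know $p,n,m,s,a$. Its *guarantee* is
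$$\inf_{\mathcal C(a)}\ \mathbb P\big[\widehat S_t=S_t\text{ for }t=1,\dots,m\big].$$

The answer is expressed through the functions
$$G(y)=\gamma-\tfrac12(1-e^{-2\gamma}),\quad \gamma=\operatorname{arccosh}(1+2y),\qquad Y(L,y)=\sqrt{2L\,G(y)} .$$
We have $G(0)=0$, $G'(y)=4e^{-\gamma}$ and $1+2y\le e^\gamma\le2+4y$. Hence $G$ is increasing and concave, and
$$\min(1,y)\le\log(1+2y)\le G(y)\le2\log(1+2y)\le4y. \tag{1}$$
The letter $C$ denotes constants that may change from line to line.

### B. Thresholds Under Arbitrary Stationary Dependence

We first ask how large a control limit must be when the variance estimate is up to $m$ steps old.

**Proposition III.1 (Frozen thresholds).** *There is an absolute constant $C_0$ with the following property. Let $X$ be any centered stationary Gaussian sequence, and let $\widehat\sigma^2=N^{-1}\sum_{j=1-N}^0X_j^2$. For $1\le L\le5N$, put $Y=Y(L,m/N)$ and*
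$$\Lambda(N,m,L)=C_0(1+Y)\,e^{Y}\sqrt{L(1+m/N)} .$$
*Then $\mathbb P[\,|X_t|>\Lambda(N,m,L)\,\widehat\sigma\,]\le2e^{-L}$ for each $1\le t\le m$.*

*Remark 1.* This also covers the unguarded moving average of [1, Eq. (5)] with weight $\lambda_\sigma\le1/2$. After at least $N=\lceil1/\lambda_\sigma\rceil$ clean steps, that average is at least $\widehat\sigma^2/4$. Suppose it is then frozen for $m$ steps, with $\lambda_\sigma m\log p\le1$. Taking $L=3\log p$ shows that a control limit $C\sqrt{\log p}$ has false-alarm probability at most $2p^{-3}$ per observation.

### C. An Algorithm for Identification

Under strong dependence, $\widehat\sigma$ can exceed $\sigma_i$ by a factor of order $\sqrt{\log p}$ on some streams. We avoid this loss by filtering first. Lemma V.3 constructs a fixed bank $\mathcal F_d$ of at most $4^d$ real polynomials $q(z)=\sum_jq_jz^j$, each with $q_0=1$ and degree at most $2d$. We set $\mathcal F_0=\{1\}$.

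Fix $\delta\in(0,1/10]$. The routine $\mathrm{Band}(m,L)$ takes clean values $X_{1-n},\dots,X_0$ and has three phases.

1. **Filtering.** Put $d=\lfloor\delta\min(L,n/m)\rfloor$ and $N=n-2dm$. For $q\in\mathcal F_d$, let $X_t^q=\sum_jq_jX_{t-jm}$ and $\widehat\sigma_q^2=N^{-1}\sum_{t=1-N}^0(X^q_t)^2$.
2. **Selection.** Choose $\widehat q$ to minimize $\widehat\sigma_q$.
3. **Output.** Return the forecasts $\widehat X_t=-\sum_{j\ge1}\widehat q_jX_{t-jm}$ for $1\le t\le m$, and the radius $\widehat\rho=\Lambda(N,m,L+d\log4)\,\widehat\sigma_{\widehat q}$.

**Proposition III.2.** *Let $X$ be centered, stationary and Gaussian with variance $\sigma^2$, and let $1\le L\le3n$. With probability at least $1-(2m+1)e^{-L}$,*
$$\max_{1\le t\le m}|X_t-\widehat X_t|\ \le\ \widehat\rho\ \le\ C_\delta\,\sigma\sqrt{L(1+m/n)}\;e^{(1+4\delta)Y(L,m/n)} .$$

> **Algorithm 1.** Treat each stream separately. Raise an alert whenever the observation exceeds its forecast by more than the radius.
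>
> - Up to and including the first alert, obtain the forecast and radius from $\mathrm{Band}(1,3\log p)$, applied to the preceding $n$ observations.
> - Afterwards, use the frozen output of $\mathrm{Band}(m,(1+\delta)\ell)$, applied to the $n$ observations that preceded the first alert.

Each call examines at most $p^{5\delta}$ filters. The algorithm needs neither $a$ nor any knowledge of the covariances.

### D. Statistical Limits with Learned Thresholds

Write $Y_p=Y(\ell,m/n)$.

**Theorem III.3 (Sharp exponent).** *Fix $\beta\in(0,1)$ and $\eta\in(0,1/2]$. Let $p\to\infty$ with $n\ge\log p$ and $\log m=o(\log p)$. There is a constant $C=C(\beta,\eta)$ such that the following hold.*

1. *If $a\le C^{-1}\sqrt{\log p}\;e^{(1-\eta)Y_p}$, the guarantee of every online procedure tends to $0$. This remains true if the streams are independent and have positive, continuously differentiable spectral densities.*
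2. *If $a\ge C\sqrt{\log p}\;e^{(1+\eta)Y_p}$, the guarantee of Algorithm 1 with $\delta=\eta/6$ tends to $1$.*

By (1), $Y_p$ is bounded exactly when $m\log p/n$ is bounded. This gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem III.3, a guarantee tending to $1$ is possible with some $a=O(\sqrt{\log p})$ if and only if $m\log p=O(n)$.*

The difficulty is in deciding whether an anomaly has ended. Among $s$ affected streams, some may have been unusually quiet during the warm-up. Their noise can then grow unseen beneath the anomaly, until it looks like the anomaly itself.

*Remark 2.* The noises in part 1 vary with $p$, but each has summable correlations and so satisfies the hypothesis of [1, Prop. III.1]. The proof uses very large amplitudes before time $m$; Section IV-B gives an example without them. When $Y_p$ is bounded, the theorem determines the order of the critical amplitude but not its constant.

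## IV. Performance Evaluation

Our evaluation is analytical. The constants in Algorithm 1 have not been optimized for practical use.

### A. Size of the Exponent

We have $G(y)\sim4y$ as $y\to0$ and $G(y)\sim\log y$ as $y\to\infty$. Hence
$$Y_p\sim\sqrt{8\ell m/n}\quad(m\ll n),\qquad Y_p\sim\sqrt{2\ell\log(m/n)}\quad(m\gg n).$$

| $m/n$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| $Y_p/\sqrt{\log s}$ | 0.26 | 0.73 | 1.60 | 2.54 | 3.32 |

*Table I. The coefficient $\sqrt{2G(m/n)}$.*

If anomalies can last as long as the warm-up, the required amplitude exceeds every power of $\log p$. By contrast, the synthetic experiment of [1] with $p=100$, $n=10080$ and duration $180$ has $m\log p/n\approx0.08$, which is on the favorable side of Corollary 1.

### B. Failure of Every Fixed Boundary

Suppose first that the noise is white with unknown variances, and that $n\gg\log p$. Chi-square concentration makes all $p$ variance estimates uniformly consistent. Thresholding then attains $g(\beta)$ for every $m=p^{o(1)}$. With unknown dependence, no constant can replace $g(\beta)$, even under the two-sided amplitude condition of [1].

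**Proposition IV.1.** *Fix $\beta\in(0,1)$ and $\underline r>0$. There are constants $A$ and $\overline r$ with the following property. If $\log p\le n\le m\log p/A$, the guarantee of every online procedure tends to $0$, even over configurations with independent streams and*
$$\sqrt{2\underline r\log p}\le u_t(i)/\sigma_i\le\sqrt{2\overline r\log p}\qquad(i\in S_t).$$

The example compares a first-order autoregression with a second noise whose spectral density is within a constant factor of the first.

## V. Appendix

### A. Toeplitz Determinants

Write $\langle\cdot\rangle$ for the average over the unit circle. A spectral density $f$ is normalized so that $\langle f\rangle$ is the variance. Let $P_r(\theta)=(1-r^2)/|1-re^{i\theta}|^2$. For $\Phi=\sum_j\Phi_jz^j$, put $D(\Phi)=\sum_jj|\Phi_j|^2$.

Let $\Gamma_k$ be the covariance matrix of $k$ consecutive values of a real stationary sequence, and suppose every $\Gamma_k$ is positive definite. We use two classical facts [15, Chs. 1, 2 and 6].

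- **Prediction polynomials.** Let $v_k$ be the error variance of the best linear predictor from the preceding $k$ values. Then $\det\Gamma_k=v_0\cdots v_{k-1}$. The order-$N$ prediction-error polynomial $\varphi$, normalized by $\varphi(0)=1$, has no zeros in the closed unit disc. The autoregression with density $v_N/|\varphi|^2$ has the same covariances up to lag $N$, and its prediction variances equal $v_N$ from order $N$ on.
- **Strong Szegő theorem.** Suppose $f=|e^\Phi|^2$, with $\Phi$ analytic in the disc and $C^1$ on its closure. Then $\log\det\Gamma_k-2k\operatorname{Re}\Phi(0)$ is nondecreasing in $k$ and tends to $D(\Phi)$.

Applying the second fact to the autoregression in the first gives
$$\log\det\Gamma_N=N\log v_N+D(\log\varphi). \tag{2}$$

### B. The Extremal Function

Given positive reals $N,M,F$, let $\gamma$ and $G$ be evaluated at $y=M/N$. Set
$$Y_*=\sqrt{FG},\qquad \tau=\sqrt{F/G},\qquad R=\frac{2\tau}N=\frac{2F}{NY_*},\qquad \kappa=Re^{-\gamma}.$$
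Assume $\kappa<2$, and put $r=(2-\kappa)/(2+\kappa)$. For $\operatorname{Re}\zeta>0$ and $|z|<1$, define
$$h(\zeta)=\tau\int_\kappa^R\Big(\sqrt{\zeta^2+\rho^2-\kappa^2}-\zeta\Big)\frac{d\rho}{\rho^2},\qquad H(z)=h\Big(2\,\frac{1-z}{1+z}\Big),$$
using the principal square root. Note that $H(r)=h(\kappa)$. The function $H$ certifies the upper bound and also generates the noise in the lower bound.

**Lemma V.1.** *The function $H$ has real coefficients and is $C^1$ on the closed disc. Moreover:*

*(a) $0\le\operatorname{Re}H(z)\le H(|z|)$.*

*(b) $h(\kappa)+M\kappa=Y_*$ and $M\kappa\ge\min(Y_*,\tau)/6$. For $c>0$, the value $-h'(c\kappa)$ lies between $M$ and $M/c^2$.*

*(c) The function $w(\theta)=P_r(\theta)-\frac2\tau\operatorname{Re}\big(e^{i\theta}H'(e^{i\theta})\big)$ satisfies $\langle w\rangle=1$ and $0\le w\le B:=\frac N\tau(1+R^2/4)$.*

*(d) $2NH(0)+D(H)\le F$ and $F+D(H)=2\tau h(\kappa)$.*

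*Proof.* Put $W=\sqrt{R^2-\kappa^2}$. Differentiating under the integral and integrating in $\rho$ gives
$$h'(\zeta)=\frac N2\left[1-\frac{\zeta\sqrt{\zeta^2+W^2}-\kappa R}{\zeta^2-\kappa^2}\right], \tag{3}$$
where the singularity at $\kappa$ is removable. This is continuous up to the imaginary axis, and $h$ extends analytically to infinity. So $H$ is $C^1$ on the closed disc. It is real on $(-1,1)$, so its coefficients are real. Below, $b=\sqrt{\rho^2-\kappa^2}$.

(a) Write $\zeta=b\sinh(\alpha+i\vartheta)$ with $\alpha>0$ and $|\vartheta|<\pi/2$. Then $\sqrt{\zeta^2+b^2}-\zeta=be^{-\alpha-i\vartheta}$ and $b\sinh\alpha\ge\operatorname{Re}\zeta$. Hence $0\le\operatorname{Re}h(\zeta)\le h(c)$ whenever $\operatorname{Re}\zeta\ge c>0$. Now use $\operatorname{Re}\frac{1-z}{1+z}\ge\frac{1-|z|}{1+|z|}$.

(b) Since $4y=e^\gamma(1-e^{-\gamma})^2$, direct integration gives
$$h(\kappa)=\tau(\gamma-1+e^{-\gamma}),\qquad -\kappa h'(\kappa)=\tfrac\tau2(1-e^{-\gamma})^2=M\kappa .$$
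The sum is $\tau G=Y_*$. By (1),
$$M\kappa=2\tau ye^{-\gamma}\ge\frac{\tau y}{1+2y}\ge\frac{\tau G}{4+2G}\ge\frac{\min(Y_*,\tau)}6 .$$
For real $\zeta>0$, the integrand of $-h'(\zeta)$ is $\tau\rho^{-2}b^2/(Q(Q+\zeta))$, where $Q=\sqrt{\zeta^2+b^2}$. Replacing $\zeta$ by $c\zeta$ multiplies the denominator by a factor between $1$ and $c^2$.

(c) The mean of $zH'(z)$ is zero, so $\langle w\rangle=1$. On the circle, $\zeta=i\omega$ with $\omega=-2\tan(\theta/2)$, and
$$|d\theta|=\frac{|d\omega|}{1+\omega^2/4},\qquad P_r=\Big(1+\frac{\omega^2}4\Big)\frac{2\kappa}{\kappa^2+\omega^2},\qquad zH'(z)=-\Big(1+\frac{\omega^2}4\Big)h'(i\omega).$$
Substituting (3) yields
$$w=\frac N\tau\Big(1+\frac{\omega^2}4\Big)\left[1-\frac{|\omega|\sqrt{(\omega^2-W^2)_+}}{\omega^2+\kappa^2}\right]. \tag{4}$$
The numerator in the bracket lies between $(\omega^2-W^2)_+$ and $\omega^2$. So the bracket lies between $0$ and $\min(1,R^2/\omega^2)$, which proves (c).

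(d) For $\Phi$ analytic in the disc and $C^1$ on its closure, the formulas of Poisson and Parseval give
$$\operatorname{Re}\Phi(r)=\langle w\operatorname{Re}\Phi\rangle+\tau^{-1}\operatorname{Re}\sum_jj\Phi_jH_j . \tag{5}$$
Let $c_*=\frac\tau2\int_\kappa^Rb^2\rho^{-2}d\rho$, so that $Nc_*=\tau^2(1-e^{-\gamma})^2=2\tau M\kappa$. The function
$$\operatorname{Re}h(i\omega)=\tau\int_\kappa^R\sqrt{(b^2-\omega^2)_+}\,\rho^{-2}d\rho$$
vanishes for $|\omega|\ge W$, and its integral over $\mathbb R$ is $\pi c_*$. Hence (4) gives $\langle w\operatorname{Re}H\rangle=Nc_*/(2\tau)$.

Taking $\Phi=H$ in (5) now gives $D(H)=\tau h(\kappa)-Nc_*/2$. By (b), $Nc_*+D(H)=\tau Y_*=F$, and therefore $F+D(H)=2\tau h(\kappa)$. Finally, $2H(0)=2h(2)\le c_*$, because $\sqrt{4+b^2}-2\le b^2/4$. ∎

**Lemma V.2.** *Let $\varphi$ be a polynomial with $\varphi(0)=1$ and no zeros in the closed disc. If $\langle|\varphi|^2\rangle\le v$ and $N\log v+D(\log\varphi)=F$, then*
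$$\max_{|z|=r}|1/\varphi(z)|\le\exp\{h(\kappa)+\tfrac12+Y_*R^2/8\}.$$

*Proof.* The hypotheses are invariant under rotation, so it suffices to take $z=r$. Put $\Phi=-\log\varphi$. Then $\langle\operatorname{Re}\Phi\rangle=0$ and $v\ge1$.

We have $B=2/R+R/2\ge2$. By Lemma V.1(c), $(B-w)/(B-1)$ is a probability density bounded by $B/(B-1)$. Jensen's inequality gives
$$2\langle w\operatorname{Re}\Phi\rangle=\langle(B-w)\log|\varphi|^2\rangle\le(B-1)\log\frac{Bv}{B-1}\le B\log v+1 .$$
The last term of (5) is at most $(D(\Phi)+D(H))/(2\tau)$. Since $N\log v\le F$, we obtain
$$\operatorname{Re}\Phi(r)\le\frac{F+D(H)}{2\tau}+\frac12+\frac{FR^2}{8\tau}.$$
Apply Lemma V.1(d) and $F/\tau=Y_*$. ∎

### C. Proof of Proposition III.1

Assume $X\not\equiv0$, since otherwise there is nothing to prove. Put $\alpha=1/(1+Y)$ and $F=2(1+\alpha)L$, so that $2\le F\le20N$. The event in question is scale invariant. We may therefore rescale $X$ so that the covariance matrix $\Sigma$ of $N$ consecutive values satisfies $\log\det(I+\Sigma)=F$. Then $\mathbb Ee^{-N\widehat\sigma^2/2}=e^{-F/2}$, and Markov's inequality gives
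$$\mathbb P[N\widehat\sigma^2\le2\alpha L]\le e^{-L}. \tag{6}$$

*Choice of parameters.* In Section V-B, take the least real $M\ge m$ for which $Y_*\ge40$. Then
$$R\le1,\qquad Y_*R^2\le40,\qquad Y_*\le Y+40,\qquad M/N\le m/N+C .$$
For the third bound, use $Y\sqrt{1+\alpha}\le Y+1/2$. For the fourth, note that $M>m$ forces $G(M/N)=1600/F\le800$.

*The predictor.* Let $\varphi$ and $v$ be the order-$N$ prediction-error polynomial and variance for $X$ plus independent unit white noise. If $\mu$ is the spectral measure of $X$, then
$$v-1=\sum_{j\ge1}\varphi_j^2+\int|\varphi|^2d\mu . \tag{7}$$
By (2), Lemma V.2 applies, and $v-1\le e^{F/N}-1\le CF/N$.

Write $1/\varphi=\psi=\sum_j\psi_jz^j$. Since $\psi-1=-\psi(\varphi-1)$, Lemma V.2 and (7) give
$$\sum_{j\ge1}\psi_j^2r^{2j}\le Ce^{2h(\kappa)}(v-1).$$
Also $\kappa\le\log(1/r)\le\kappa+\kappa^3$ and $M\kappa^3\le Y_*R^2\le40$. Thus $\sum_{j<t}r^{-2j}\le Ce^{2M\kappa}/\kappa$. By Cauchy–Schwarz, Lemma V.1(b) and $F/(N\kappa)=Y_*e^\gamma/2$,
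$$T:=\sum_{j<t}|\psi_j|\le1+Ce^{Y_*}\sqrt{F/(N\kappa)}\le Ce^Y\sqrt{(1+Y)(1+m/N)} .$$

*Extrapolation.* The polynomial $\chi=\varphi\sum_{j<t}\psi_jz^j$ equals $1+O(z^t)$ and has degree below $N+t$. Hence
$$\xi:=\sum_j\chi_jX_{t-j}=X_t+\sum_{j\ge t}\chi_jX_{t-j},$$
where the last sum involves only $X_{1-N},\dots,X_0$. For $j\ge t$, $\chi_j$ is also the $j$th coefficient of $(\varphi-1)\sum_{k<t}\psi_kz^k$. So by (7), both $\operatorname{Var}\xi$ and $\sum_{j\ge t}\chi_j^2$ are at most $T^2(v-1)$.

Outside an event of probability $e^{-L}$, we have $|\xi|\le T\sqrt{2L(v-1)}$. Excluding also the event in (6), we conclude that
$$|X_t|\le T\sqrt{N(v-1)}\,(1+\alpha^{-1/2})\,\widehat\sigma\le\Lambda(N,m,L)\,\widehat\sigma .\qquad∎$$

### D. Analysis of Algorithm 1

**Lemma V.3 (Filter bank).** *For $d\ge1$ there is a set $\mathcal F_d$ of at most $4^d$ real polynomials, with constant term $1$ and degree at most $2d$, that has the following property. For every real stationary sequence of variance $\sigma^2$, some $q\in\mathcal F_d$ makes the covariance matrix of $d$ consecutive filtered values have operator norm at most $C\sigma^2$. The constant $C$ is absolute.*

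*Proof.* There are $\binom{2d}d\le4^d$ vectors $(k_1,\dots,k_d)$ of positive integers with sum at most $2d$. For each of them, define the periodic function
$$b(\theta)=\sum_{j=1}^d\frac{k_j}{1+(d|\theta|/\pi-j)^2},\qquad|\theta|\le\pi .$$
Then $\langle b\rangle\le2\pi$, and $b(\theta)\le2(1+d^2\vartheta^2)\,b(\theta-\vartheta)$ for $|\vartheta|\le\pi$.

Let $K_d$ be the Jackson kernel, that is, $(\sin(d\vartheta/2)/\sin(\vartheta/2))^4$ normalized to have mean $1$. It has degree $2d-2$ and satisfies $\langle\vartheta^2K_d\rangle\le C/d^2$. So $U=K_d*(1/b)$ is an even, positive trigonometric polynomial with $U\le C/b$. Two applications of Jensen's inequality give $\langle\log U\rangle\ge-\langle\log b\rangle\ge-\log2\pi$.

By the Fejér–Riesz theorem, $U=e^{\langle\log U\rangle}|q|^2$ for a real polynomial $q$ with $q(0)=1$ and degree at most $2d$. Hence $|q|^2\le C/b$. These polynomials form $\mathcal F_d$.

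Now let $\sigma^2\mu$ be the spectral measure of the given sequence. Partition the circle into the sets $I_j=\{(j-1)\pi/d\le|\theta|<j\pi/d\}$, adding the point $\pi$ to $I_d$. Choose $k_j=1+\lfloor d\mu(I_j)\rfloor$. Since $b\ge k_j/2$ on $I_j$, we get $\int_{I_j}|q|^2d\mu\le C/d$.

Let $P$ be a polynomial of degree below $d$. On any arc $I$ we have $\sup_I|P|^2\le|I|^{-1}\int_I|P|^2+2\int_I|PP'|$. Summing, and using $\langle|P'|^2\rangle\le d^2\langle|P|^2\rangle$, gives $\sum_j\sup_{I_j}|P|^2\le Cd\langle|P|^2\rangle$. Therefore $\int|Pq|^2d\mu\le C\langle|P|^2\rangle$, which is the claim. ∎

*Proof of Proposition III.2.* We have $N\ge(1-2\delta)n$ and $L':=L+d\log4\le(1+2\delta)L\le5N$. Each $X^q$ is centered, stationary and Gaussian. Apply Proposition III.1 at level $L'$, with a union bound over $q$ and $t$. Since $X_t-\widehat X_t=X_t^{\widehat q}$, the first inequality fails with probability at most $2me^{-L}$.

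For the second inequality, suppose first that $d\ge1$. Take the filter $q$ that Lemma V.3 supplies for the sequence $(X_{jm})_{j\in\mathbb Z}$. Since $N\ge md$, the $N$ training times split into at most $2N/d$ progressions of step $m$ and length at most $d$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So the covariance matrix of $N^{-1/2}(X^q_t)_{t=1-N}^0$ has norm at most $C\sigma^2/d$ and trace at most $C\sigma^2$.

By Gaussian concentration, with probability at least $1-e^{-L}$,
$$\widehat\sigma_{\widehat q}\le\widehat\sigma_q\le C\sigma\big(1+\sqrt{L/\max(d,1)}\big).$$
The same bound holds for $d=0$, where both the norm and the trace are at most $\sigma^2$.

Put $Y=Y(L,m/n)$. By (1),
$$L/\max(d,1)\le(2/\delta)\big(1+L\min(1,m/n)\big)\le C_\delta(1+Y^2).$$
By concavity of $G$,
$$Y(L',m/N)\le Y\sqrt{(1+2\delta)/(1-2\delta)}\le(1+3\delta)Y .$$
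The remaining factor $(1+Y)^2$ is at most $C_\delta e^{\delta Y}$. ∎

*Proof of Theorem III.3, part 2.* Apply Proposition III.2 to the noise in each of the $pm$ one-step windows. Apply it also, with horizon $m$, to the window before the true onset of each affected stream. These windows are deterministic. All the conclusions hold together, except with probability at most
$$3mp^{-2}+(2m+1)s^{-\delta}\to0 .$$

The one-step radii are at most $C_\delta\sigma_i\sqrt{\log p}$, because $Y(3\log p,1/n)^2\le24$. By (1), $G(m/n)=o(\ell)$, so $\sqrt{1+m/n}\le e^{G(m/n)/2}\le e^{\delta Y_p}$ for large $p$. The frozen radii are therefore at most $C_\delta\sigma_i\sqrt{\log p}\,e^{(1+6\delta)Y_p}$.

For large enough $C$, every radius is below $a\sigma_i/2$. By induction on $t$, the first alert on each stream occurs exactly at its onset, and every later decision is correct. ∎

### E. Lower Bounds

Let $r\in(0,1)$. Let $H$ be analytic in the disc and $C^1$ on its closure, with real coefficients and $\operatorname{Re}H\ge0$. In this subsection, put
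$$\psi(z)=\frac{\sqrt{1-r^2}}{1-rz}\,e^{H(z)},\qquad f_0=|\psi|^2,\qquad f_1=P_r,\qquad V=\sum_{j<m}\psi_j^2 .$$
Then $f_1$ is the density of a unit-variance first-order autoregression, $f_0\ge f_1$, and $\sigma_0^2:=\langle f_0\rangle\ge1$.

For a finite set $J$ of times, let $\Gamma^0_J\succeq\Gamma^1_J$ be the two covariance matrices, and set $\Delta_J=\log(\det\Gamma_J^0/\det\Gamma_J^1)$. If $J$ consists of $k$ consecutive times, then $\det\Gamma^1_J=(1-r^2)^{k-1}$. Moreover,
$$D(\log\psi)=-\log(1-r^2)+2(H(r)-H(0))+D(H).$$
For such $J$, the strong Szegő theorem therefore gives
$$\Delta_J\le2kH(0)+D(H)+2H(r). \tag{8}$$

**Lemma V.4.** *Let $J$ be either $\{1-n,\dots,m\}$ or $\{1-n,\dots,0\}\cup\{m\}$. For every procedure there is a configuration in $\mathcal C(a)$, with independent streams of density $f_0$ or $f_1$, for which*
$$\mathbb P[\widehat S_m=S_m]\le\exp\Big\{-\frac s4\,e^{-(\Delta_J+a^2/V)/2}\Big\}+\frac1s .$$
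*For the first choice of $J$, we may also require $u_t(i)\le3a\sigma_0\sigma_i$.*

*Proof.* Put $\nu_t=0$ for $t\le0$, and
$$\nu_t=\frac aV\sum_{j=1}^t\psi_{t-j}\psi_{m-j},\qquad1\le t\le m .$$
Then $\nu_m=a$, and $|\nu_t|\le a$ by Cauchy–Schwarz. The noise with density $f_0$ is white noise filtered by $\psi$, and $\nu$ is the response of this filter to an input of squared norm $a^2/V$. Hence $\nu_J^\top(\Gamma_J^0)^{-1}\nu_J\le a^2/V$.

Define two types of stream.

- Type 0 has density $f_0$. Its mean is $u^0_t=a(1+\sigma_0)$ for $1\le t<m$, and zero otherwise.
- Type 1 has density $f_1$ and mean $u^1=u^0+\nu$.

In both types the nonzero amplitudes lie between $a$ and $3a\sigma_0$ standard deviations. Only type 1 is anomalous at time $m$.

Let $\pi_0,\pi_1$ be the two densities of the observations on $J$, and write $y=x_J-u^1_J$. Since $\Gamma^0_J\succeq\Gamma^1_J$,
$$\pi_0/\pi_1\ge\exp\{-\Delta_J/2-a^2/(2V)-\nu_J^\top(\Gamma_J^0)^{-1}y\}.$$
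Under $\pi_1$, the linear form in $y$ is nonpositive with probability $1/2$. Thus
$$\Omega:=\int\min(\pi_0,\pi_1)\ge\tfrac12e^{-(\Delta_J+a^2/V)/2}.$$

Give $s$ streams independent, uniformly random types. Give the other streams density $f_1$ and no anomaly. From the observations on $J$, all the types can be recovered with probability at most
$$\Big(\tfrac12\int\max(\pi_0,\pi_1)\Big)^s=(1-\Omega/2)^s .$$
Some realization of the types has success probability no larger than this average. This settles the first choice of $J$.

For the second choice, add independent uniform variables on $[0,T]$ to the amplitudes of the $s$ streams at times $1,\dots,m-1$. The configuration stays in $\mathcal C(a)$. Shifting such a variable by $c$ changes its law by at most $|c|/T$ in total variation. So for large enough $T$, replacing those observations by the uniform variables alone changes the joint law of types and data by at most $1/s$. After this replacement, only the observations on $J$ carry information about the types. Average over the types and the uniform variables to finish. ∎

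*Proof of Theorem III.3, part 1.* Put $\delta=\eta/13$, and let $Y_0$ be a large constant depending on $\delta$.

If $Y_p\le Y_0$, use white noise for both types. The proof of Lemma V.4 applies with $\psi=1$, $V=1$ and $\Delta_J=0$, and it rules out every $a\le\sqrt\ell$. This suffices for large enough $C$.

Now suppose $Y_p>Y_0$. Take $H$ and $r$ from Section V-B, with
$$N=n,\qquad M=(1-4\delta)m,\qquad F=2(1-\delta)\ell .$$
Concavity of $G$ gives $Y_*\ge(1-4\delta)Y_p$. Since $G(m/n)=o(\ell)$, we have $\tau\to\infty$ and $Y_*=o(\ell)$. Since $n\ge\log p$, we have $\kappa\le R\le4/Y_*$. By Lemma V.1(b), taking $Y_0$ and $p$ large ensures that $\kappa^2\le\delta$ and that $m\kappa$ exceeds any prescribed constant.

*Step 1: the determinant.* Let $J=\{1-n,\dots,0\}\cup\{m\}$. By (8) and Lemma V.1(b),(d), the warm-up contributes at most $F+2Y_*$ to $\Delta_J$.

Time $m$ contributes the logarithm of the ratio of the two conditional variances given the warm-up. Under $f_1$ this variance is $1-r^{2m}\ge1/2$. Under $f_0$ it is at most $\sigma_0^2\le e^{2h(0)}\le e^{2\tau\gamma}$.

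The bounds $\gamma\le2\sqrt{M/n}$ and $\gamma\le G+1/2$, together with (1), give $\gamma\le2\max(\sqrt G,G)$. So $\tau\gamma\le2\max(\sqrt F,Y_*)=o(\ell)$, and
$$\Delta_J\le2(1-\delta)\ell+o(\ell). \tag{9}$$

*Step 2: the unpredictable variance.* Put $\lambda=\log(1/r)\ge\kappa$ and $K(y)=H(e^{-y})=h(2\tanh(y/2))$. Lemma V.1(a) and Parseval's formula give, for all $y>0$,
$$\sum_j\psi_j^2e^{-2yj}\le e^{2K(y)},\qquad\text{while}\qquad\psi(r)=\frac{e^{K(\lambda)}}{\sqrt{1-r^2}} . \tag{10}$$
By Lemma V.1(b) and concavity of $\tanh$,
$$-K'\le\frac M{(1-\delta)^2}\le(1-2\delta)m\quad\text{on }[(1-\delta)\lambda,\lambda],$$
$$-K'\ge\frac{M(1-\kappa^2)}{(1+\delta)^2}\ge(1-7\delta)m\quad\text{on }[\lambda,(1+\delta)\lambda].$$

Let $m_0=(1-9\delta)m$. Apply Cauchy–Schwarz and (10), with $y=(1-\delta)\lambda$ for the indices $j\ge m$ and $y=(1+\delta)\lambda$ for the indices $j\le m_0$. Using $1-e^{-2\delta\lambda}\ge\delta(1-r^2)$, we get
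$$\max\Big\{\sum_{j\ge m}|\psi_j|r^j,\ \sum_{j\le m_0}|\psi_j|r^j\Big\}\le\delta^{-1/2}e^{-2\delta^2\lambda m}\,\psi(r)\le\frac{\psi(r)}4 .$$
The remaining indices must supply at least half of $\psi(r)$, so
$$\frac{\psi(r)}2\le\sum_{m_0<j<m}|\psi_j|r^j\le\frac{\sqrt V\,r^{m_0}}{\sqrt{1-r^2}} .$$
Consequently,
$$\sqrt V\ge\tfrac12e^{h(\kappa)+m_0\kappa}\ge\tfrac12e^{(1-9\delta)Y_*}\ge\tfrac12e^{(1-\eta)Y_p}.$$

*Step 3: conclusion.* For large enough $C$, the assumed bound on $a$ gives $a^2/V\le\delta\ell$. With (9), Lemma V.4 bounds the guarantee by $\exp\{-s^{\delta/2-o(1)}\}+1/s$, which tends to $0$. Both $f_0$ and $f_1$ are positive and $C^1$. ∎

*Proof of Proposition IV.1.* Take $A\ge2$. Since the procedure is online, it suffices to consider its decision at time $\lceil An/\log p\rceil$, which lies in $[2,m]$. Rename this time $m$, and set
$$r=e^{-1/m},\qquad c=\ell/n,\qquad H(z)=\frac c2\cdot\frac{1+rz}{1-rz}.$$
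Thus $f_1=P_r$ and $f_0=P_re^{cP_r}$.

For large $p$, the number $b=cm$ lies in $[(1-\beta)A/2,\,A+1]$. Since $P_r\le3m$, we have $f_0\le e^{3b}f_1$ and $\sigma_0^2\le e^{3b}$. Also $D(H)\le b^2/4$ and $H(r)\le b$. For $J=\{1-n,\dots,m\}$, inequality (8) gives
$$\Delta_J\le\ell+3b+b^2/4 .$$

All coefficients of $H$ are nonnegative. Keeping only the linear term of $e^{H-H(0)}$ gives $\psi_j\ge\sqrt{1-r^2}\,cjr^j$. Hence $V\ge b^2/C$ for an absolute constant $C$.

Let $a=\sqrt{2\underline r\log p}$, and choose $A$ so large that $a^2/V\le\ell/2$. Lemma V.4 then bounds the success probability by $\exp\{-s^{1/4}/C_A\}+1/s$, which tends to $0$. Its amplitude bound allows $\overline r=9e^{3(A+1)}\underline r$. ∎
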